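# The Optimal Rate of Extrapolation for Slow Extremum Seeking Loops with Analytic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extremum seeking loop with adaptation rate $\epsilon$ needs at least of the order of $1/\epsilon$ dither periods to approach its limit. We determine how many periods are needed to *compute* this limit from one sample of the state per period. For filterless loops, analytic strongly convex costs in $d$ variables and exact samples, the number of periods required for accuracy $\delta$, uniformly for small $\epsilon$, is of exact order $(\log 1/\delta)^{2-1/d}$. The upper bound is attained by an explicit law that uses a priori bounds but no model of the cost. The lower bound holds for every law. Both extend to bounded sample errors. For the classical loop with a high-pass filter initialized at the first measurement, the upper bound holds with an additional factor $\log(1/\epsilon)$.

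## I. Introduction

Extremum seeking (ES) minimizes an unknown cost by dithering its input and correlating the dither with the measured output. The standard convergence theorems [2], [3], [4] require the adaptation to be slow compared with the dither, so the transient lasts many periods. Most remedies change the loop. Examples are the fixed-time designs of [5], the prescribed-time designs of [6] and the high-order Lie bracket designs of [7]. Averaging the iterates improves the asymptotic rate [8].

Metsch, Neuhauser, Jouffroy, Laleg-Kirati and Reger [1] proposed to leave the loop unchanged and to extrapolate its transient. For a parabola in one variable and an idealized filter, they recover the minimizer from four samples, up to an error quadratic in the dither amplitude. Their formula rests on an explicitly solvable equation. They list general statements, convergence and several variables as open questions.

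The available theory of extrapolation does not answer these questions. The guarantees for the Shanks transformation [9] and its regularized vector forms [10] on nonlinear iterations treat the nonlinearity as a perturbation, and are effective near the limit. Here all samples are taken while the loop has barely left its initial state. Results on analytic continuation [11], [12], [13] apply to such data, but the limit lies at infinite time, on the boundary of the domain of analyticity.

In this article we show that extrapolation works for general analytic costs in every dimension, and we find its optimal rate. Put

$$\gamma:=\frac{d}{2d-1}.$$

From $N\le 1/\epsilon$ exactly sampled periods of a filterless loop with an analytic strongly convex cost, the limit can be computed with error $C\exp(-cN^{\gamma})$, where $c,C$ do not depend on $\epsilon$. No law achieves a larger exponent uniformly in $\epsilon$. A linear formula of Richardson type achieves the exponent $1/2$ in every dimension. The upper bounds hold for all slow analytic loops that converge to an equilibrium with a diagonalizable linearization and negative real eigenvalues.

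To our knowledge these results are new, but several tools are borrowed. Conformal changes of variable are a classical summation device (see [13]). Bounding the extrapolation weights is the regularization idea of [10]. The role of a sparse spectrum resembles that in the superlinear convergence of conjugate gradients [14]. We also use backward error analysis [15], [16].

Section II formulates the problem. Section III proves the upper and lower bounds, and Section IV applies them to three ES loops. The technical lemmata are proved in the Appendix.

## II. Preliminaries

### A. Problem formulation

A map on a complex domain is called *analytic* if it is holomorphic and real at real points. For $K\subset\mathbb R^d$, let $K_\rho$ be its open $\rho$-neighbourhood in $\mathbb C^d$.

Let $S(t)=(\sin\omega_1t,\dots,\sin\omega_dt)$ with distinct positive integers $\omega_j$. The basic ES loop is

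$$\dot x=-\frac{\sqrt\epsilon}{\pi}\,f\big(x+\sqrt\epsilon\,S(t)\big)\,S(t).\tag{1}$$

Its samples $x_n=x(2\pi n)$ satisfy $x_{n+1}=x_n-\epsilon\nabla f(x_n)+O(\epsilon^{3/2})$. The remainder cannot be dropped, since extrapolation amplifies it by powers of $1/\epsilon$. We therefore work with the exact period map.

**Definition II.1.** Fix $d$ and $\rho,\mu,B>0$. A *slow loop* is a recursion

$$x_{n+1}=x_n+\epsilon W(x_n),\qquad x_0\in\mathbb R^d,\tag{2}$$

such that the following hold for some compact convex $K$, some field $V$ and some point $L$.

- **(H1)** $V$ and $W$ are analytic on $K_\rho$, with $|V|\le B$ and $|W-V|\le B\sqrt\epsilon$.
- **(H2)** The equation $\dot{\bar x}=V(\bar x)$ has a solution in $K$ with $|\bar x(0)-x_0|\le B\sqrt\epsilon$ and $|\bar x(t)-L|\le Be^{-\mu t}$ for $t\ge0$.
- **(H3)** For a real matrix $T$ with $\|T\|,\|T^{-1}\|\le B$, the matrix $T^{-1}DV(L)T$ is diagonal with entries at most $-\mu$.

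Throughout, $c,C>0$ denote constants that depend only on the a priori bounds, here $d,\rho,\mu,B$. They may change from line to line.

We observe $\hat x_0,\dots,\hat x_N$ with $|\hat x_n-x_n|\le\sigma$, where $0\le\sigma<1$. An *extraction law* is any function $\hat L$ of these data, of $\epsilon,N,\sigma$ and of the a priori bounds. Its error is

$$\operatorname{err}(\hat L):=\limsup_{n\to\infty}|\hat L-x_n|.$$

We assume $\tau:=\epsilon N\le1$, so that only the beginning of the transient is seen. The *effective number of periods* is

$$N_*:=\min\Big\{N,\ \frac{\log(1/\sigma)}{\log(e/\tau)}\Big\}.\tag{3}$$

For exact samples, $N_*=N$.

Lower bounds require a fixed class of costs. Let $\mathcal F_d$ consist of the analytic functions $f$ on $\{x\in\mathbb C^d:|x|<7\}$ with $|f|\le50$, with $I\preceq\nabla^2f\preceq4I$ at real points, and with a minimizer $L$ satisfying $|L|\le1$. The numbers are chosen for convenience.

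A *gradient loop* assigns to each $f\in\mathcal F_d$ and each small $\epsilon$ an analytic field $W$ on $K_{1/2}$, where $K$ is the closed real ball of radius $5$. We require that $|W+\nabla f|\le B\sqrt\epsilon$ and that $W$ depends continuously on $f$ in the supremum norms. For $|x_0|\le1$ this gives a slow loop with $V=-\nabla f$, because $|\bar x(t)-L|\le2e^{-t}$. Examples are (1) and the gradient iteration $W=-\nabla f$.

### B. Accelerated convergence

If $x_n=L+v\theta^n$ is scalar, then $L=x_0-(x_1-x_0)^2/(x_2-2x_1+x_0)$, however close $\theta\ne1$ is to $1$. A general cost produces infinitely many modes, one for each monomial in $d$ variables. None of them is negligible while the loop is observed.

The following heuristic explains our construction. Analytic continuation predicts the state at slow time $t=\epsilon n$ with error about $e^{-N/t}$. Eliminating the roughly $M^d$ modes of degree at most $M$ from the *predicted* signal leaves an error $e^{-Mt}$, and amplifies all errors by $e^{M^d}$. Balancing $N/t=Mt=M^d$ gives $M^d=N^{\gamma}$. We now prove that this balance can be achieved and cannot be improved.

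## III. Theory

### A. Basic model

The laws involve design constants $a,b,c_0,c_1,C_1,C_2$, which are fixed in the proof.

*Prediction.* For $|z|<1$ put

$$\varphi(z):=a\log w+b(\sqrt w-1)+b^2(w-1),\qquad w:=\frac1{1-z}.$$

The function $\varphi$ maps $[0,1)$ increasingly onto $[0,\infty)$. Denote the inverse by $z(t)$. Let $m=\lfloor c_0N_*\rfloor$ and $n_j=j\lfloor N/m\rfloor$ for $0\le j\le m$. Let $\Pi$ be the polynomial of degree at most $m$ with $\Pi(z(\epsilon n_j))=\hat x_{n_j}$. Define

$$y(t):=\Pi(z(t)),\qquad L_{\rm lin}:=y\big(\tfrac12b^2\sqrt m\big).\tag{4}$$

Thus $L_{\rm lin}$ is Richardson extrapolation in the variable $z$. It is linear in the samples.

*Elimination.* Put

$$M=\lfloor c_1m^{1/(2d-1)}\rfloor,\quad q=\binom{M+d}{d}-1,\quad\Gamma=e^{C_1M^d},\quad t_*=C_2M^{d-1},$$

and $y_j=y(t_*+j/M)$ for $0\le j\le2q$. Minimize

$$R(\beta,\ell):=\max_{0\le i\le q}\Big|\sum_{j=0}^q\beta_jy_{i+j}-\ell\Big|\tag{5}$$

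over $\ell\in\mathbb R^d$ and real weights with $\sum\beta_j=1$ and $\sum|\beta_j|\le\Gamma$. This is a convex problem. Let $L_{\rm opt}$ be the component $\ell$ of any minimizer.

**Theorem III.1.** *The design constants can be chosen, depending only on $d,\rho,\mu,B$, so that for every slow loop, whenever $\epsilon N\le1$ and $N_*\ge C$,*

$$\operatorname{err}(L_{\rm lin})\le Ce^{-c\sqrt{N_*}},\qquad\operatorname{err}(L_{\rm opt})\le Ce^{-cN_*^{\gamma}}.$$

*Proof.* The hypothesis $N_*\ge C$ makes $m$ large and $\epsilon$ small. Lemma A.1 provides a flow $\Phi$, an equilibrium $L_\epsilon$ and a trajectory $\xi(t)=\Phi_t(x_0)$ with

$$|x_n-\xi(\epsilon n)|\le Ce^{-c/\epsilon},\qquad|\xi(t)-L_\epsilon|\le Ce^{-\mu t/2}\tag{6}$$

for all $n,t\ge0$. Since $1/\epsilon\ge N_*$, it suffices to estimate the distance of the two laws from $L_\epsilon$. By the same lemma, $\xi-L_\epsilon$ is holomorphic and bounded by $C$ on

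$$\Omega=\{s+iu:\ s>-r,\ |u|<r\}\cup\{s+iu:\ s>t_1,\ |u|<\min(\epsilon^{-1/2},e^{\mu s/4})\},\tag{7}$$

where $r\in(0,1]$ and $t_1>0$ are constants.

*Step 1: $\varphi$ maps the disc $|z|\le\varrho:=1-1/(2\sqrt m)$ into $\Omega$.* Take $a=r/4$ and $0<b\le a$. On this disc, $\operatorname{Re}w>1/2$ and $|w|\le2\sqrt m$. With $v=b\sqrt{|w|}$ we have

$$\operatorname{Re}\varphi\ge a\log|w|+v/\sqrt2-2b,\qquad|\operatorname{Im}\varphi|\le a\pi/2+v+v^2.$$

If $v\le a$, then $\varphi$ lies in the first set in (7). If $v>a$, then

$$\operatorname{Re}\varphi\ge2a\log(a/b)-1+v/\sqrt2.$$

Fix $b$ so small that this implies $\operatorname{Re}\varphi>t_1$ and $e^{\mu\operatorname{Re}\varphi/4}>1+v+v^2$ for all $v$. Since $m\le1/\epsilon$, we also have $1+v+v^2\le2+4b^2\sqrt m<\epsilon^{-1/2}$. Hence $\varphi$ lies in the second set.

*Step 2: the prediction error.* We claim that

$$|y(t)-\xi(t)|\le Ce^{-cm/t}\qquad\text{for }1\le t\le\tfrac12b^2\sqrt m.\tag{8}$$

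Write $z=z(t)$ and $z_j=z(\epsilon n_j)\in[0,z]$. From $t\ge b^2(w-1)$ we get $1-z\ge b^2/(2t)\ge1/\sqrt m$. Therefore $\varrho-z\ge b^2/(4t)$.

Suppose first that the data are exactly $\xi(\epsilon n_j)$. Hermite's remainder formula for $\xi\circ\varphi-L_\epsilon$ on the circle of radius $\varrho$ bounds the error by

$$\frac{C}{\varrho-z}\prod_{j=0}^m\frac{z-z_j}{\varrho-z_j}\le\frac{C}{\varrho-z}\Big(\frac z\varrho\Big)^m\le Ct\,e^{-b^2m/(4t)}.$$

As $t\le m/t$, this is at most $Ce^{-cm/t}$.

By (6), the actual data differ from these by at most $\sigma+Ce^{-c/\epsilon}$. The nodes satisfy $|z_i-z_j|\ge c\tau|i-j|/m$. So the absolute values of the Lagrange polynomials at $z$ have sum at most

$$\sum_{j=0}^m\frac{(m/c\tau)^m}{j!\,(m-j)!}\le\Big(\frac C\tau\Big)^m\le e^{-m}\exp\big(Cc_0N_*\log(e/\tau)\big).$$

By (3) and $\tau\log(e/\tau)\le1$, we have $N_*\log(e/\tau)\le\min\{\log(1/\sigma),1/\epsilon\}$. For small $c_0$, the data errors thus contribute at most $Ce^{-m}$. This proves (8). Together with (6), it proves the bound for $L_{\rm lin}$.

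*Step 3: good weights exist.* Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $D\Phi_{1/M}(L_\epsilon)$. By Lemma A.1(a), $|\lambda_i|\le e^{-\mu/(2M)}$. Composition with $\Phi_{1/M}$ acts on the $q$-dimensional space of $M$-jets of functions vanishing at $L_\epsilon$. This operator is real, and it is triangular in a suitable complex monomial basis. Its characteristic polynomial is

$$Q(E)=\prod_{1\le|\alpha|\le M}(E-\lambda^\alpha),$$

where $\alpha\in\mathbb N_0^d$ and $|\alpha|=\sum\alpha_i$. Let $\beta_j^*$ be the coefficients of $Q(E)/Q(1)$. They are real and sum to $1$. Moreover,

$$\sum_j|\beta_j^*|\le\prod_\alpha\frac2{1-e^{-\mu|\alpha|/(2M)}}\le\exp\Big(CM^{d-1}\sum_{l=1}^M\log\frac{CM}l\Big)\le e^{C_1M^d}.$$

This fixes $C_1$ and shows that $\beta^*$ is admissible in (5).

The function $g=\sum_j\beta_j^*(\Phi_{j/M}-L_\epsilon)$ is bounded by $C\Gamma$ on the ball $\mathcal B$ of Lemma A.1(a). By the Cayley–Hamilton theorem, its $M$-jet at $L_\epsilon$ vanishes. The Schwarz lemma and (6) give, for $t\ge t_*$,

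$$|g(\xi(t))|\le C\Gamma\big(Ce^{-\mu t_*/2}\big)^{M+1}\le C\Gamma^{-2},$$

once $C_2\ge1$ is fixed large enough.

The times $t_*+j/M$ are at most $CM^{d-1}$. They lie in the range of (8) because $(d-1)/(2d-1)<1/2$. For small $c_1$, (8) gives

$$|y_j-\xi(t_*+j/M)|\le C\exp(-cm/M^{d-1})\le C\Gamma^{-3}.$$

The last two estimates imply $R(\beta^*,L_\epsilon)\le C\Gamma^{-2}$.

*Step 4: every minimizer is accurate.* Let $(\beta,L_{\rm opt})$ minimize (5), and put $\Sigma=\sum_{i,j}\beta_i^*\beta_jy_{i+j}$. Summing first over $j$, or first over $i$, gives

$$|\Sigma-L_{\rm opt}|\le\Gamma R(\beta,L_{\rm opt}),\qquad|\Sigma-L_\epsilon|\le\Gamma R(\beta^*,L_\epsilon).$$

By minimality, $|L_{\rm opt}-L_\epsilon|\le C/\Gamma\le Ce^{-cN_*^\gamma}$. ∎

The law does not use the eigenvalues, and the proof needs no nonresonance condition.

### B. Including fast states

Filters add states that are not observed. Consider a period map

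$$x^+=x+\epsilon F(x,\zeta),\qquad\zeta^+=G(x,\zeta),\tag{9}$$

where $\zeta$ ranges over a closed complex ball $Z$ with centre $0$ and radius at most $B$. The maps may depend on $\epsilon$. We assume the following.

- **(F1)** $F,G$ are analytic near $K_{2\rho}\times Z$ and $B$-Lipschitz on it, with $|F|\le B$ and $G(x,Z)\subset Z$. In the variable $\zeta$, $G$ has Lipschitz constant $\lambda<1$.
- **(F2)** Let $\zeta^0(x)$ be the fixed point of $G(x,\cdot)$. Then $F(\cdot,\zeta^0)$, in place of $W$, satisfies (H1)–(H3).

Constants may now also depend on $\lambda$.

**Theorem III.2.** *Assume (F1), (F2), a real initial state $\zeta_0\in Z$ and $\epsilon N\le1$. Put*

$$N_{**}:=\frac{\min\{N,\log(1/\sigma)\}}{\log(e/\tau)}.$$

*If $N_{**}\ge C$, then the law $L_{\rm opt}$, applied to the second half of the samples of $x$ with noise bound $\sigma+Ce^{-cN}$, has error at most $C\exp(-cN_{**}^\gamma)$.*

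*Proof.* We construct an almost invariant analytic graph by finitely many steps of Hadamard's graph transform. Let $U_j=K_{2\rho-2jB\epsilon}$ and $\ell=2B/(1-\lambda)$. The map $\zeta^0$ is analytic and $\ell$-Lipschitz.

Given an analytic $\ell$-Lipschitz map $\zeta^j:U_j\to Z$, put $P_j=\mathrm{id}+\epsilon F(\cdot,\zeta^j)$. By the contraction principle, $P_j$ has an analytic inverse on $U_{j+1}$, with Lipschitz constant at most $(1-\epsilon B(1+\ell))^{-1}$. Define

$$\zeta^{j+1}=G(\cdot,\zeta^j)\circ P_j^{-1}.$$

This map is again $\ell$-Lipschitz for small $\epsilon$, since $B+\lambda\ell<\ell$. For $x\in U_{j+2}$ and $\zeta\in Z$, comparison with the image of $(x,\zeta^j(x))$ gives

$$|\zeta^+-\zeta^{j+1}(x^+)|\le(\lambda+\epsilon B\ell)|\zeta-\zeta^j(x)|\le\lambda'|\zeta-\zeta^j(x)|,\tag{10}$$

where $\lambda'=(1+\lambda)/2$.

Let $e_j=\sup_{U_{j+2}}|\zeta^{j+1}-\zeta^j|$. Then $e_0\le C\epsilon$, and (10) with $\zeta=\zeta^{j+1}(x)$ gives $e_{j+1}\le\lambda'e_j$. Take $J=\lfloor\rho/(2B\epsilon)\rfloor-2$ and $W=F(\cdot,\zeta^J)$. Then $e_J\le Ce^{-c/\epsilon}$ and $|W-F(\cdot,\zeta^0)|\le C\epsilon$ on $K_\rho$.

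Applying (10) along the true orbit gives $|\zeta_n-\zeta^J(x_n)|\le C(\lambda'^{\,n}+e^{-c/\epsilon})$. Hence

$$|x_{n+1}-x_n-\epsilon W(x_n)|\le C\epsilon(\lambda'^{\,n}+e^{-c/\epsilon})$$

as long as the orbit stays in $K_\rho$. By Gronwall's inequality, $|x_n-\bar x(\epsilon n)|\le C\sqrt\epsilon$ up to $n_0=\lfloor N/2\rfloor$. From then on the defect is at most $C\epsilon e^{-cN}$. By Lemma A.1(b), the whole sequence $(x_{n_0+n})_{n\ge0}$ stays within $Ce^{-cN}$ of the slow loop (2) started at $x_{n_0}$.

Theorem III.1 now applies, with effective number of periods at least $cN_{**}$. ∎

### C. Optimality

**Theorem III.3.** *Fix a gradient loop. There are $C,\tau_0>0$ such that for every integer $m\ge C$ there is $\epsilon_m>0$ with the following property. If $\epsilon\le\epsilon_m$, $\epsilon N\le\tau_0$ and $N_*\le m/2$, then every extraction law has error at least*

$$\exp(-Cm^\gamma)$$

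*for some $f\in\mathcal F_d$, some $|x_0|\le1$ and some admissible data. For the gradient iteration one may take $\epsilon_m=1/m$.*

*Proof.* We construct two costs with distant minimizers and identical samples $x_0,\dots,x_m$. Let $\kappa_i=2^{i/d}$ and

$$\xi^0(t)=d^{-1/2}(e^{-\kappa_1t},\dots,e^{-\kappa_dt}),\qquad x_0=\xi^0(0).$$

Write $x^{(i)}$ for the coordinates of $x$. Put $\hat s=(1-e^{-\epsilon s})/\epsilon$, with $\hat s=s$ if $\epsilon=0$.

*Step 1: the gradient iteration.* Let $p$ be the polynomial of Lemma A.3, and put

$$f_0=\tfrac12\sum_i\hat\kappa_i\,(x^{(i)})^2,\qquad f_1=f_0+\eta\,x^{(1)}p(x)^2,\qquad\eta=e^{-C'm^\gamma}.$$

For large $C'$, Cauchy's estimates show that both costs satisfy the conditions defining $\mathcal F_d$, with a positive margin. The minimizer of $f_0$ is $0$. Since $|\nabla f_1(0)|=\eta$, the minimizer of $f_1$ has norm between $\eta/4$ and $\eta$.

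The gradient iterates of $f_0$ are $\xi^0(\epsilon n)$. For $n<m$ these are zeros of $p$, so $\nabla f_1=\nabla f_0$ there. Thus both costs generate the same $x_0,\dots,x_m$.

*Step 2: general gradient loops.* Use the costs $f_0,f_1$ of Step 1 with parameter $\epsilon=0$. Then $\nabla(f_1-f_0)(\xi^0(t))=O(t^m)$. Hence their gradient flows from $x_0$ have the same first $m$ derivatives at $t=0$.

Let $v=\dot\xi^0(0)$ and $l(x)=\langle v,x-x_0\rangle/|v|^2$. For $u=(u_1,\dots,u_m)\in(\mathbb R^d)^m$, put

$$\chi_u(x)=\sum_{j=1}^ml(x)^{j-1}\langle u_j,x-x_0\rangle.$$

Let $H_0(u)$ list the first $m$ time derivatives at $0$ of the gradient flow of $f_1+\chi_u$ from $x_0$. Along the flow of $f_1$, the $j$-th summand of $\chi_u$ has gradient

$$t^{j-1}\Big(u_j+(j-1)\frac{\langle u_j,v\rangle}{|v|^2}v\Big)+O(t^j).$$

The bracket is an invertible linear function of $u_j$. By the variational equation, $DH_0(0)$ is block triangular and invertible.

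Let $H_\epsilon(u)=(\epsilon^{-j}\Delta^jx_0)_{j=1}^m$ for the loop with cost $f_1+\chi_u$, where $\Delta$ is the forward difference. Its entries are $(\mathcal L_\epsilon^j\,\mathrm{id})(x_0)$, where

$$\mathcal L_\epsilon g(x):=\frac{g(x+\epsilon W(x))-g(x)}\epsilon=\int_0^1Dg\big(x+s\epsilon W(x)\big)W(x)\,ds.$$

Cauchy's estimates on $m$ nested neighbourhoods of $x_0$ show that $H_\epsilon\to H_0$ uniformly near $u=0$ as $\epsilon\to0$. In the same way, the corresponding vector $h_\epsilon$ for the cost $f_0$ tends to $H_0(0)$.

Fix a sufficiently small closed ball around $u=0$. For $\epsilon\le\epsilon_m$, the continuous map

$$u\mapsto u-DH_0(0)^{-1}\big(H_\epsilon(u)-h_\epsilon\big)$$

sends this ball into itself. Brouwer's theorem gives $u$ with $H_\epsilon(u)=h_\epsilon$. The costs $f_0$ and $f_1+\chi_u$ then generate the same $x_0,\dots,x_m$.

If the ball is small enough, both costs belong to $\mathcal F_d$ and their minimizers are at least $\eta/5$ apart. By Lemma A.1, after decreasing $\epsilon_m$, the limit points of the two loops are at least $\eta/6$ apart.

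*Step 3: later samples.* Both loops stay in $K$, and both satisfy

$$|\Delta^jx_n|\le(Cj\epsilon)^j\qquad(j\ge1).\tag{11}$$

If $j\epsilon\ge c$, this follows from boundedness. Otherwise, apply $\mathcal L_\epsilon$ $j$ times, shrinking the complex neighbourhood of $K$ by $1/(4j)$ each time. By Cauchy's estimate, each application multiplies the supremum norm by at most $Cj$. This proves (11).

The difference of the two sample sequences vanishes for $n\le m$. Summing (11) $m+1$ times bounds it, for $n\le N$, by

$$2\binom N{m+1}\big(C(m+1)\epsilon\big)^{m+1}\le(C\tau)^{m+1}\le(\tau/e)^{m/2},$$

provided $\tau_0$ is small. Since $N_*\le m/2$, either $N\le m/2$ or $\sigma\ge(\tau/e)^{m/2}$. In both cases the samples of $f_0$ are admissible data for both costs. Every law therefore errs by at least $\eta/12$ on one of them. ∎

## IV. Examples

### A. Filterless loops

Consider (1) and the bounded ES loop of [4],

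$$\dot x^{(j)}=\sqrt{\epsilon\omega_j/\pi}\,\cos\big(\omega_jt+f(x)\big),\qquad j=1,\dots,d.\tag{12}$$

For $f\in\mathcal F_d$, their period maps are analytic in the initial state and in $\sqrt\epsilon$, uniformly bounded, and continuous in $f$. Expand them in $\sqrt\epsilon$. The first-order term vanishes because the dithers have mean zero. By orthogonality of the trigonometric functions, the second-order term is $-\epsilon\nabla f$. Hence both are gradient loops, and Theorems III.1 and III.3 give the following.

**Corollary IV.1.** *For (1) or (12) with exact samples, let $N(\delta)$ be the least $N$ such that, for all sufficiently small $\epsilon$, some law has error at most $\delta$ for all $f\in\mathcal F_d$ and $|x_0|\le1$. Then, for small $\delta$,*

$$c\,(\log1/\delta)^{2-1/d}\le N(\delta)\le C\,(\log1/\delta)^{2-1/d}.$$

### B. Including noise

**Corollary IV.2.** *For (1) or (12), let $\epsilon\to0$, and let $N$ and $\sigma$ depend on $\epsilon$ with $\epsilon N\le\tau_0$. The worst-case error over $f\in\mathcal F_d$, $|x_0|\le1$ and admissible data can be made to tend to zero if and only if*

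$$N\to\infty\qquad\text{and}\qquad\frac{\log(1/\sigma)}{\log(e/(\epsilon N))}\to\infty.$$

*Proof.* The conditions say that $N_*\to\infty$, which suffices by Theorem III.1. If $N_*$ is bounded along a sequence, apply Theorem III.3 with a fixed $m$. ∎

For example, let $\sigma=\epsilon^p$ with $p>0$. A window of about $\epsilon^{-\beta}$ periods with $0<\beta<1$ leaves an error bounded away from zero. A window of about $1/(\epsilon\log(1/\epsilon))$ periods gives an error tending to zero, although the distance travelled by the loop also tends to zero.

### C. Including the high-pass filter

The loop in Figure 1 of [1], with its filter dynamics and in $d$ variables, is

$$\dot x=-k\big(f(x+\epsilon S)-\psi\big)S,\qquad\dot\psi=h\big(f(x+\epsilon S)-\psi\big).\tag{13}$$

We initialize the filter at the first measurement, $\psi(0)=f(x_0)$.

**Corollary IV.3.** *Fix any $k,h>0$. For $f\in\mathcal F_d$, $|x_0|\le1$ and small $\epsilon$, Theorem III.2 applies to (13), with constants depending only on $d,k,h$ and the frequencies. In particular, $C(\log1/\epsilon)^{3-1/d}$ exactly sampled periods determine the minimizer up to an error $C\epsilon$.*

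*Proof.* Put $\psi=f(x)+\epsilon\zeta$ and $g_\epsilon=(f(x+\epsilon S)-f(x))/\epsilon$. Then $\zeta(0)=0$ and

$$\dot x=-\epsilon k(g_\epsilon-\zeta)S,\qquad\dot\zeta=(h+k\nabla f\cdot S)(g_\epsilon-\zeta).$$

The period map has the form (9) and is analytic in $\epsilon$. At $\epsilon=0$, the map $G$ equals $e^{-2\pi h}\zeta$ plus a bounded function of $x$. So (F1) holds with $\rho=1/2$, a large disc $Z$ and small $\epsilon$.

For (F2), freeze $x$ and write $p=\nabla f(x)$, $g=p\cdot S$ and $\vartheta=h+kg$. Let $\zeta$ be the periodic solution of $\dot\zeta=\vartheta(g-\zeta)$. Then $F(\cdot,\zeta^0)=V+O(\epsilon)$, where

$$V=-k\int(g-\zeta)S\,dt.$$

All integrals are over one period. Since $\int g=0$ and $\int\dot\zeta=0$, we have $p\cdot V=-h\int\zeta$.

For real $x$, the function $u(t)=\int_t^\infty\exp(-\int_t^s\vartheta)\,ds$ is positive and periodic, and it satisfies $\dot u=\vartheta u-1$. From $(u\zeta)'=u\vartheta g-\zeta$ we obtain

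$$\int\zeta=\int(\dot u+1)g=\frac1k\int\dot u\,\vartheta=\frac1k\int\frac{\dot u^2}u.$$

Thus $p\cdot V<0$ unless $u$ is constant, which forces $p=0$. Linearization in $p$ gives

$$V=-\pi kDp+O(|p|^2),\qquad D=\operatorname{diag}\Big(\frac{\omega_j^2}{\omega_j^2+h^2}\Big).$$

By compactness, $p\cdot V\le-c|p|^2$ for bounded $p$. The Hessian bounds now give $|\bar x(t)-L|\le4e^{-ct}$, which is (H2). The matrix $DV(L)=-\pi kD\nabla^2f(L)$ is conjugate by $D^{1/2}$ to a uniformly negative definite symmetric matrix, which gives (H3).

Finally, $N_{**}\ge N/\log(e/\epsilon)$ for exact samples. Here $|W-V|\le C\epsilon$, so Lemma A.1 gives $|L_\epsilon-L|\le C\epsilon$. ∎

## V. Summary and outlook

The limit of a filterless ES loop with an analytic strongly convex cost can be extracted from a number of exactly sampled periods that does not depend on the adaptation rate. For accuracy $\delta$, the optimal number is of order $(\log1/\delta)^{2-1/d}$. The price is precision: by Corollary IV.2, short windows require very accurate samples, whatever law is used.

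Three restrictions remain. For dithered loops the lower bound is proved only for $\epsilon\le\epsilon_m$, with no explicit $\epsilon_m$, and only for one sample of the state per period. We do not know whether the factor $\log(1/\epsilon)$ is necessary for the filtered loop. Rotating slow modes are excluded by (H3). The constants have not been optimized, and the laws have not been tested numerically.

## Appendix

### A. The interpolating flow

We use the following theorem of backward error analysis ([15]; [16, Theorems IX.7.5 and IX.7.6], applied to Euler's method). Let $W$ be analytic and bounded on $K_\rho$. For $\epsilon\le c$ there is an analytic field $X$ on $K_{\rho/2}$ with $|X-W|\le C\epsilon$ whose flow satisfies

$$|\Phi_\epsilon(x)-x-\epsilon W(x)|\le C\epsilon e^{-c/\epsilon}\qquad(x\in K_{\rho/4}).\tag{14}$$

The constants depend only on $d$, $\rho$ and the bound on $W$.

**Lemma A.1.** *Assume (H1)–(H3) and $\epsilon\le c$. Then $X$ has a real zero $L_\epsilon$ with $|L_\epsilon-L|\le C(\epsilon+\sup|W-V|)$. With $\xi(t)=\Phi_t(x_0)$, the following hold.*

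*(a) In the norm $|T^{-1}\cdot|$, the flow maps a complex ball $\mathcal B$ of radius $r_0\ge c$ around $L_\epsilon$ into itself and contracts distances by the factor $e^{-\mu t/2}$. Moreover, $|\xi(t)-L_\epsilon|\le Ce^{-\mu t/2}$.*

*(b) Let $0\le\varkappa\le c$. Suppose that a sequence with $x'_0=x_0$ satisfies $|x'_{n+1}-x'_n-\epsilon W(x'_n)|\le\epsilon\varkappa$ as long as $x'_0,\dots,x'_n\in K_{\rho/4}$. Then $|x'_n-\xi(\epsilon n)|\le C(\varkappa+e^{-c/\epsilon})$ for all $n$.*

*(c) For suitable constants $r,t_1$, the function $\xi-L_\epsilon$ extends holomorphically to the domain (7) and is bounded there by $C$.*

*Proof.* We use coordinates in which $T=I$, which changes only the constants. Put $A=DV(L)$. Near $L$, Cauchy's estimates give

$$\|DX(x)-A\|\le C(\sqrt\epsilon+|x-L|).\tag{15}$$

Choose $r_0$ so that the right side is at most $\mu/2$ for $|x-L|\le2r_0$. On this ball,

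$$\operatorname{Re}\langle X(x)-X(x'),x-x'\rangle\le-\tfrac\mu2|x-x'|^2.$$

This gives a real zero within distance $2|X(L)|/\mu$ of $L$, and the contraction property on $\mathcal B$.

By (H2) and Gronwall's inequality, there are constants $t_0,r_1$ such that every solution starting within distance $r_1$ of the curve $\bar x$ stays in $K_{\rho/4}$ and lies in $\mathcal B$ from time $t_0$ on. Hence $\|D\Phi_t\|\le Ce^{-\mu t/2}$ on this tube, and (a) follows. Gronwall's inequality up to time $t_0$ and contraction afterwards also give $|\xi(t)-\bar x(t)|\le C\sqrt\epsilon$.

For (b), write

$$x'_n-\xi(\epsilon n)=\sum_{i<n}\Big[\Phi_{(n-1-i)\epsilon}(x'_{i+1})-\Phi_{(n-1-i)\epsilon}\big(\Phi_\epsilon(x'_i)\big)\Big].$$

Inductively, $x'_{i+1}$ and $\Phi_\epsilon(x'_i)$ lie within distance $r_1$ of $\bar x(\epsilon i)$. By (14), the sum is then at most $C\epsilon(\varkappa+e^{-c/\epsilon})\sum_{l\ge0}e^{-\mu\epsilon l/2}$. This closes the induction and proves (b).

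For (c), define $\xi(s+iu)=\Phi_{iu}(\xi(s))$. On the first set in (7), this exists for small $r$ because $X$ is bounded. On the second set, put $Y(u)=\xi(s+iu)-L_\epsilon$. Since $A$ is real and diagonal, $\operatorname{Re}\langle iAY,Y\rangle=0$. So (15) gives

$$\Big|\frac d{du}|Y|\Big|\le C(\sqrt\epsilon+|Y|)\,|Y|.$$

As long as $|Y|\le e^{-\mu s/4}$, the restriction on $u$ in (7) yields $|Y(u)|\le C|Y(0)|\le Ce^{-\mu s/2}$. For $s>t_1$ with $t_1$ large, this is less than $e^{-\mu s/4}$, which in turn is less than $r_0$. Hence the solution exists on the whole vertical segment. It is holomorphic because the flows of $X$ and $iX$ commute. ∎

### B. A polynomial vanishing on the observed samples

Let $\kappa=(2^{1/d},\dots,2^{d/d})$, and let $\xi^0$ and $\hat s$ be as in the proof of Theorem III.3. Constants now depend only on $d$. The first lemma is a standard transference argument [17].

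**Lemma A.2.** *For every $s\ge C$ there is $\alpha\in\mathbb N_0^d$ with $|\alpha\cdot\kappa-s|\le Cs^{1-d}$.*

*Proof.* For $0\ne n\in\mathbb Z^d$, the number $n\cdot\kappa$ is a nonzero algebraic integer of $\mathbb Q(2^{1/d})$. Its norm has modulus at least $1$, and its conjugates have modulus at most $C|n|$. Hence $|n\cdot\kappa|>c|n|^{1-d}$.

For $H\ge1$, the symmetric convex body

$$\mathcal C=\{y\in\mathbb R^d:\ |y|\le H,\ |y\cdot\kappa|\le cH^{1-d}\}$$

therefore contains no nonzero integer point. Its volume is bounded below independently of $H$. By Minkowski's second theorem, the product of its successive minima is at most $2^d/\operatorname{vol}\mathcal C$. All of them are at least $1$, so all are at most $C$. Consequently every point of $\mathbb R^d$ differs from an integer point by an element of $dC\,\mathcal C$.

Apply this to the point $s(1,\dots,1)/\sum_i\kappa_i$, with $H$ a sufficiently small constant multiple of $s$. The resulting integer point has nonnegative entries. ∎

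**Lemma A.3.** *Let $m\ge C$ and $0\le\epsilon\le1/m$. There is a real polynomial $p$ with $p(0)=1$ and $|p|\le\exp(Cm^\gamma)$ on the complex ball of radius $8$, such that $p(\xi^0(t))$ vanishes at $t=0,\epsilon,\dots,(m-1)\epsilon$. For $\epsilon=0$, it vanishes to order $m$ at $t=0$.*

*Proof.* For $d=1$ take $p(x)=\prod_{n<m}(1-x/\xi^0(\epsilon n))$. Now let $d\ge2$. Put $\Lambda=\log(8\sqrt d)>2$ and $\nu=\lceil C_3m^\gamma\rceil$, so that $\nu\le m$ for large $m$. Define

$$u_j=\nu^2+j\max(j,\nu),\qquad j=1,\dots,m.$$

*Choice of monomials.* The numbers $u_j/(4\Lambda m)$ lie between $\nu^2/(4\Lambda m)$ and $m/4$. The map $s\mapsto\hat s$ is $1$-Lipschitz, and $\hat s\le s\le2\hat s$ whenever $\epsilon\hat s\le1/2$. Apply Lemma A.2 at the preimages of these numbers. We obtain multi-indices $\alpha_j$ such that $s_j=\alpha_j\cdot\kappa$ and $\theta_j=4\Lambda m\hat s_j$ satisfy

$$|\theta_j-u_j|\le Cm\,(\nu^2/m)^{1-d}\le\nu/4.\tag{16}$$

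The last inequality amounts to $\nu^{2d-1}\ge Cm^d$, and holds for large $C_3$. This is where the exponent $\gamma$ arises.

We have $0<\theta_j\le j^2+3\nu^2$ and $|\alpha_j|\le s_j\le\theta_j/(2\Lambda m)$. Hence, for $|x|\le8$,

$$|(\sqrt d\,x)^{\alpha_j}|\le e^{\Lambda|\alpha_j|}\le e^{j^2/(2m)+2\nu}.\tag{17}$$

Since $|u_i-u_j|\ge\nu|i-j|$, the $\theta_j$ are distinct. Put

$$\ell_j=\prod_{i\ne j}\frac{\theta_i}{\theta_i-\theta_j},\qquad p(x)=1-\sum_{j=1}^m\ell_j(\sqrt d\,x)^{\alpha_j}.$$

Then $p(0)=1$. Lagrange interpolation gives $\sum_j\ell_jP(\hat s_j)=P(0)$ for every polynomial $P$ of degree less than $m$. Taking $P(s)=(1-\epsilon s)^n$, or $P(s)=s^n$ if $\epsilon=0$, gives the required zeros.

*Size of the coefficients.* For the nodes $1^2,\dots,m^2$ one has

$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(m!)^2}{(m-j)!\,(m+j)!}=2\prod_{l=1}^j\Big(1-\frac j{m+l}\Big)\le2e^{-j^2/(2m)}.$$

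The number $|\ell_j|$ is this quantity times three factors. The first is

$$\prod_{i\ne j}\frac{\theta_i}{i^2}\le\prod_{i\ge1}\Big(1+\frac{3\nu^2}{i^2}\Big)=\frac{\sinh(\pi\sqrt3\,\nu)}{\pi\sqrt3\,\nu}\le e^{6\nu}.$$

The second is

$$\prod_{i\ne j}\frac{|i^2-j^2|}{|u_i-u_j|}\le(4e)^\nu.$$

To see this, note that every quotient is at most $2$, because $x\max(x,\nu)$ has derivative at least $x$. For $i>2\nu$, the quotient equals $1$ if $j\ge\nu$, and is at most $1+2\nu^2/i^2$ otherwise.

By (16), the third is

$$\prod_{i\ne j}\frac{|u_i-u_j|}{|\theta_i-\theta_j|}\le\prod_{i\ne j}\Big(1+\frac1{|i-j|}\Big)\le m^2.$$

Thus $|\ell_j|\le e^{C\nu-j^2/(2m)}$. Together with (17), this gives $|p|\le e^{C\nu}$ on the ball. ∎
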